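# The Exact Limit of Value Factorization for Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted value factorization aims to recover an optimal decentralized policy by recognizing good joint actions and emphasizing them during training. We determine how much any such scheme can guarantee under partial observability. We allow every smooth per-state training objective, of any width and with exact access to the joint action values, and ask what return can be guaranteed at all of its second-order stationary points. For every family of payoff tables, the answer is exactly the integrality gap curve of the basic semidefinite relaxation. The upper bound uses tasks that do not depend on the objective, and it needs no complexity assumption. For each accuracy, a single objective with deterministic greedy execution attains the bound on all payoff families. As a consequence, optimal policy recovery can be guaranteed if and only if the sets of optimal joint actions form a constraint language of bounded width. The upper bound also extends to discontinuous losses on finite output sets, where noisy local training can be trapped for exponential time.

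## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) is usually organized around centralized training with decentralized execution. Value factorization methods such as VDN (Sunehag et al., 2017), QMIX (Rashid et al., 2018) and QPLEX (Wang et al., 2021) train individual utilities through a joint loss. Each agent then acts greedily on its own utility.

The resulting policy can be suboptimal, and much work has gone into repairing the loss. WQMIX (Rashid et al., 2020) gives more weight to good joint actions. POW (Huang et al., 2024) learns to recognize a set containing the optimal joint actions and trains on that set. Its aim is a recovery guarantee that holds for every factorization architecture.

The analyses behind these repairs treat one joint history at a time and compare exact minimizers. In actual training, one local history belongs to many joint histories, and the loss is minimized by local steps. Suboptimal stable points have been found for several particular losses (Ye et al., 2022; Tao et al., 2026). This leaves the main question open: **if recognition is perfect and the loss can be designed freely, what can training guarantee?**

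We answer this question exactly. The deciding object is a weighting of joint actions whose pairwise statistics can be realized by vectors attached to local observations. A well-designed loss can find and round such a weighting. However, a weighting of this kind can also be hidden in the agents' observations, so that it becomes a real policy which no loss detects to second order.

The main results are:

- **An exact limit.** The best return that any objective can guarantee equals the integrality gap curve of a semidefinite program (Theorems 1–3).
- **A dichotomy for recovery.** Optimal policy recovery can be guaranteed precisely when the optimal joint action sets have bounded width (Theorem 4).
- **A barrier without smoothness.** The same limit produces exponentially long-lived traps for arbitrary losses under noisy local updates (Theorem 5).

## 2 Preliminaries

Fix $n\ge2$ agents and an action set $A$ of size $q\ge2$. A *task* $G$ has a finite set of states $s$ with probabilities $p(s)>0$. In state $s$, agent $i$ observes $o_i(s)$, and the team is paid according to a table $Q_s:A^n\to[0,1]$. Different agents have disjoint observation sets. We write $O$ for the set of observations that occur and $p_o$ for the probability of $o$, so that $\sum_o p_o=n$.

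A policy $\pi:O\to A$ has return
$$J(\pi)=\mathbb E_s\,Q_s\big(\pi(o_1(s)),\dots,\pi(o_n(s))\big),$$
and $\operatorname{opt}(G)=\max_\pi J(\pi)$. For a nonempty family $\Gamma$ of tables, a *$\Gamma$-task* uses only tables in $\Gamma$. Put $c_\Gamma=\sup_{Q\in\Gamma}\max_{\mathbf a}Q(\mathbf a)$.

A task is a one-step Dec-POMDP, or cooperative Bayesian game (Oliehoek et al., 2008). Section 3.4 treats longer horizons.

**Factorization methods.** A *method* gives each observation an output $u_o\in\mathbb R^d$ and each state a centralized parameter $\theta_s\in\mathbb R^e$. The latter can hold mixing weights, a recognition module and joint action weights. Write $z=(u,\theta)$ and $z_s=(u_{o_1(s)},\dots,u_{o_n(s)},\theta_s)$. Training minimizes
$$L_G(z)=\mathbb E_s\,\ell_{Q_s}(z_s).\tag{1}$$
Each $\ell_Q$ is twice continuously differentiable and bounded below. Its dependence on $Q$ is arbitrary, so it may use the true optimal joint actions.

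A fixed *head* $g_i:\mathbb R^d\to\mathbb R^A$ turns an output into utilities. The greedy policy $\pi_z$ plays $\arg\max_a g_i(u_o)(a)$, with a fixed rule for ties.

This class contains VDN and smooth versions of QMIX and QPLEX, with any weights or shaped targets computed from $Q_s$. It also contains softmax policy gradient. Weights that depend on frozen parameters, as in POW, are discussed in Section 3.2.

**Stable points.** Let $\|h\|^2=\mathbb E_s|h_s|^2$. A point $z$ is *$\delta$-stable* if, for all directions $h$,
$$|\nabla L_G(z)[h]|\le\delta\|h\|,\qquad \nabla^2L_G(z)[h,h]\ge-\delta\|h\|^2 .$$
This is the kind of point that saddle-escaping gradient methods are proved to reach (Jin et al., 2017).

**Definition 1 (Guarantee).** A method *guarantees $v$ at level $c$* on $\Gamma$ if there is a $\delta>0$ such that $J(\pi_z)\ge v$ at every $\delta$-stable point of every $\Gamma$-task with $\operatorname{opt}(G)\ge c$. Let $\operatorname{best}_\Gamma(c)$ be the supremum of these $v$ over all methods.

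## 3 Method

### 3.1 Consistent Joint Action Weightings

Let $\chi_{\mathbf a}\in\{0,1\}^{nq}$ be the concatenated one-hot encoding of a joint action. For $w:A^n\to\mathbb R$, put
$$M(w)=\sum_{\mathbf a}w(\mathbf a)\chi_{\mathbf a}\chi_{\mathbf a}^\top .$$
For a distribution $w$, this matrix lists the single and pairwise marginals. Given matrices $V_o$ with $q$ rows, let $V_s$ be the vertical stack of $V_{o_1(s)},\dots,V_{o_n(s)}$.

**Definition 2 (Consistent weighting).** A family $\nu=(\nu_s)$ of distributions on $A^n$ is *consistent* if there are matrices $V_o$, of some common width, such that
$$V_sV_s^\top=M(\nu_s)\quad\text{for every }s.$$
Its value is $\operatorname{val}(\nu)=\mathbb E_s\langle\nu_s,Q_s\rangle$. The largest such value is $\operatorname{sdp}(G)$.

This is the basic semidefinite relaxation of Raghavendra (2008). Every policy gives a consistent weighting, so $\operatorname{sdp}(G)\ge\operatorname{opt}(G)$. For $c<c_\Gamma$, the *integrality gap curve* is
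$$\sigma_\Gamma(c)=\inf\{\operatorname{opt}(G):G\text{ is a }\Gamma\text{-task and }\operatorname{sdp}(G)\ge c\}.$$

### 3.2 Hiding a Weighting in the Observations

Given a consistent $\nu$, define the *hinted task* $G^\nu$ as follows. Draw $s\sim p$ and then $\mathbf b\sim\nu_s$. The state is $(s,\mathbf b)$, agent $i$ observes $(o_i(s),b_i)$, and the table is still $Q_s$.

Agents that play their hints earn $\operatorname{val}(\nu)$. Agents that ignore them earn at most $\operatorname{opt}(G)$.

**Theorem 1 (A trap common to all methods).** *Let $\nu$ be a consistent weighting of $G$. Then $\operatorname{opt}(G^\nu)\ge\operatorname{val}(\nu)$. For every method and every $\delta>0$, the task $G^\nu$ has a $\delta$-stable point with return at most $\operatorname{opt}(G)$.*

*If $L_G$ attains its minimum, one may take $\delta=0$. If $L_G$ has a local minimum with positive definite Hessian, the bad point can be chosen to be such a local minimum of $L_{G^\nu}$.*

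The proof copies a stable point of $G$ across all hints. Consistency lets us simulate any perturbation that uses the hints by a Gaussian perturbation that does not. The two have the same second moments in every state, so the hints create no negative curvature.

The argument has three further consequences.

- **Frozen weights.** The proof uses only each state's gradient and Hessian at the current point. It therefore applies when $\ell_Q$ also depends on a frozen copy of $z_s$, as the weights of WQMIX and POW do. Such a rule either has no stable point on $G$ or has a bad one on $G^\nu$.
- **Networks.** By the chain rule, a $0$-stable point is second-order stationary in the weights of any smooth network that represents it.
- **Convex losses.** For a convex loss, such as VDN with fixed weights, a bad $0$-stable point is a global minimum.

### 3.3 An Objective That Attains the Limit

The objective has three components: a recognition loss, a finite list of candidate policies, and fusion losses that select among the candidates. All three are trained together. Fix a small $\rho>0$.

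**Recognition.** Let $D=\lceil\rho^{-4}\rceil$. Each observation has a matrix $V_o\in\mathbb R^{q\times D}$. Each state has vectors $\Theta_s(\mathbf a)\in\mathbb R^D$, which define weights $w_s(\mathbf a)=|\Theta_s(\mathbf a)|^2$. Put $m_s=\sum_{\mathbf a}w_s(\mathbf a)$ and $R_s=V_sV_s^\top-M(w_s)$. The loss is
$$\ell^0=\langle w_s,1-Q_s\rangle+\rho^{-3}\big(\|R_s\|_F^2+(m_s-1)^2\big).\tag{2}$$
The first term favors valuable joint actions. The second asks for consistency.

**Candidates.** Put $r=\rho/\sqrt{qD}$ and $T=\lceil nqD/\rho\rceil$. For $0\le j<T$, grid $j$ divides $\mathbb R^{q\times D}$ into cubes of side $r$, shifted by $jr/T$ in every coordinate. Keep the finitely many cubes that meet the ball of radius $2$ about the origin.

The *core* of a cube $B$ consists of its points at distance at least $r/(4T)$ from the boundary. Fix a smooth $\psi_B$ with values in $[0,1]$ that equals $1$ on the core and is supported in the interior of $B$.

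A *candidate* consists of a grid and an action $a(i,B)$ for each agent $i$ and each retained cube $B$ of that grid. It assigns to an observation $o$ of agent $i$ the vector
$$\sum_B\psi_B(V_o)\,e_{a(i,B)}\in[0,1]^A .$$
List all candidates as $\pi^1,\dots,\pi^K$. The number $K$ depends only on $n,q,\rho$.

**Fusion.** Extend each table multilinearly to vectors in $[0,1]^A$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac23,\infty)$. Start with $y^0_o=0$. Stage $k$ adds a scalar $\varphi^k_o$ to each output. With $x_o=\sin^2\varphi^k_o$, it sets
$$y^k_o=\omega(1-x_o)\,y^{k-1}_o+\omega(x_o)\,\pi^k_o .$$

Let $\alpha_s$ and $\beta_s$ be the values of $Q_s$ at $(y^{k-1}_{o_i(s)})_i$ and $(\pi^k_{o_i(s)})_i$, respectively. Put $\kappa=\rho/K$ and $\operatorname{smin}_i x_i=-\kappa^3\log\sum_i e^{-x_i/\kappa^3}$. The stage loss is
$$\ell^k=-\beta_s\operatorname{smin}_i x_{o_i(s)}-\alpha_s\operatorname{smin}_i(1-x_{o_i(s)})+\kappa\sum_i x_{o_i(s)}(1-x_{o_i(s)}).\tag{3}$$
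It rewards agents for agreeing on either the incumbent or the candidate, and it makes undecided choices unstable.

The full objective is $\ell=\sum_{k=0}^K\eta^k\ell^k$ for a small $\eta>0$. The output is $u_o=(V_o,\varphi_o^1,\dots,\varphi_o^K)$, and the utilities are $y^K_o$.

An *$\varepsilon$-coarsening* of a task deletes states of total probability at most $\varepsilon$, renormalizes, and merges some observations of the same agent.

**Theorem 2 (A universal objective).** *For all $n,q$ and $\varepsilon>0$, there are $\rho,\eta,\delta>0$ with the following property. For every task $G$ and every $\delta$-stable point $z$ of the above method, some $\varepsilon$-coarsening $G'$ of $G$ satisfies*
$$\operatorname{sdp}(G')\ge\operatorname{opt}(G)-\varepsilon,\qquad J(\pi_z)\ge\operatorname{opt}(G')-\varepsilon .$$
*In particular, $J(\pi_z)\ge\sigma_\Gamma(\operatorname{opt}(G)-\varepsilon)-\varepsilon$ whenever $G$ is a $\Gamma$-task.*

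Neither the width nor the tolerance depends on $\Gamma$ or on the size of the task. Together, the two theorems give our main result.

**Theorem 3 (Exact limit of value factorization).** *For every family $\Gamma$ and every $c<c_\Gamma$,*
$$\operatorname{best}_\Gamma(c)=\sigma_\Gamma(c).$$

### 3.4 Optimal Policy Recovery

Let $A_s^*=\arg\max Q_s$ be the set that perfect recognition returns. A task is *realizable* if some policy selects an element of $A_s^*$ in every state. This is the premise of the individual–global–max principle.

A finite-horizon Dec-POMDP defines a task in the following way. The states are the reachable joint histories $\boldsymbol\tau$, and $p$ is a replay distribution with full support. The observations are the local histories. The tables are the rescaled optimal values $Q^*(\boldsymbol\tau,\cdot)$ of a controller that sees $\boldsymbol\tau$. A policy that always selects from $A^*_{\boldsymbol\tau}$ is greedy for $Q^*$, and hence is optimal in the Dec-POMDP.

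Let $\mathcal R$ be a family of nonempty subsets of $A^n$. An *$\mathcal R$-task* has $A_s^*\in\mathcal R$ for all $s$. We view $\mathcal R$ as a constraint language on $[n]\times A$ by tagging each action with its agent.

A language has *bounded width* if local consistency checks on boundedly many variables decide satisfiability. Closure under a majority operation is sufficient (Feder and Vardi, 1998). The property is decidable (see Thapper and Živný, 2018).

**Theorem 4 (Dichotomy for optimal policy recovery).**

1. *Suppose $\mathcal R$ has bounded width, and let $p_0>0$. There are a method and a $\delta>0$ such that, on every realizable $\mathcal R$-task with $\min_s p(s)\ge p_0$, every $\delta$-stable point has an optimal greedy policy.*
2. *Suppose $\mathcal R$ does not have bounded width. There are a realizable one-step $\mathcal R$-task and a $\Delta>0$ such that every method has, for every $\delta>0$, a $\delta$-stable point whose return is at least $\Delta$ below the optimum.*

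### 3.5 Nonsmooth Losses and Noisy Training

One might hope to avoid Theorem 1 by using a discontinuous loss, or by letting noise carry training away from a degenerate stable point. To address this, let outputs lie in a finite set $U$, as they do in finite precision. Let $\ell_Q:U^n\to\mathbb R$ be arbitrary. Centralized parameters may be minimized out or set to any function of the table and the outputs.

**Theorem 5 (Exponentially long traps).** *Let $\nu$ be a consistent weighting of $G$, and let $0<\varepsilon<1$. For large $N$ there are tasks $G_N$, with $N|O|$ observations and the same tables as $G$, such that $\operatorname{opt}(G_N)\ge\operatorname{val}(\nu)-\varepsilon$ and the following holds.*

*For every $U$, $\ell$ and $\beta\ge0$, there is a $\lambda>0$ such that, for all large $N$, some nonempty set $B_N$ of output assignments has two properties:*

1. *Every assignment in $B_N$ has return at most $\operatorname{opt}(G)+\varepsilon$, for every choice of heads.*
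2. *Consider any Markov chain that changes at most one output per step and has stationary law $P_N\propto\exp(-\beta NL_{G_N})$. Started from $P_N(\cdot\mid B_N)$, it stays in $B_N$ for $\lfloor e^{\lambda N}\rfloor$ steps with probability at least $1-e^{-\lambda N}$.*

All proofs are in Appendix B.

## 4 Examples

### 4.1 Three-Agent Parity

Give each of three agents two actions and a single observation. There are two equally likely states. One pays $1$ for joint actions of even parity, and the other pays $1$ for odd parity. Every policy earns $1/2$.

Let $\nu_s$ be uniform on the four optimal joint actions. Both distributions are pairwise independent, so they have the same matrix $M(\nu_s)$. Hence $\nu$ is consistent, and its value is $1$.

In the hinted task, each agent sees an independent fair bit. The team wins when the parity of the actions equals the parity of the bits, so playing one's own bit always wins. Nevertheless, every method has $\delta$-stable points with return $1/2$, for every $\delta>0$. Perfect recognition here guarantees nothing beyond random play.

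### 4.2 Two Agents with Two Actions

Every subset of $\{0,1\}^2$ is closed under majority. By Theorem 4, optimal recovery can therefore be guaranteed on realizable tasks of this size.

Without realizability, some loss is unavoidable. Let $A=\{\pm1\}$, and let $\Gamma$ consist of the two tables $(1\pm a_1a_2)/2$. If $\epsilon_s$ is the sign used in state $s$, then
$$2\operatorname{sdp}(G)-1=\max_{|x_o|=1}\mathbb E_s\,\epsilon_s\langle x_{o_1(s)},x_{o_2(s)}\rangle .$$
To see this, take $x_o$ to be the difference of the two rows of $V_o$. Conversely, take the rows to be $(e_0\pm x_o)/2$, where $e_0$ is a unit vector orthogonal to all $x_o$.

Restricting to $x_o\in\{\pm1\}$ gives $2\operatorname{opt}(G)-1$. The supremum of the ratio of these two maxima is, by definition, the real Grothendieck constant $K_G\in(1.67,1.79)$ (Pisier, 2012). Tasks with $\operatorname{sdp}(G)=1$ have ratio $1$ and do not affect the supremum. Theorem 3 therefore gives
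$$\inf_{1/2<c<1}\frac{2\operatorname{best}_\Gamma(c)-1}{2c-1}=\frac1{K_G}.$$
In the worst case, value factorization can secure exactly a $1/K_G$ fraction of the optimal advantage over random play.

### 4.3 Unique Optimal Joint Actions

Singletons are closed under majority. Realizable tasks with one optimal joint action per state thus fall under part 1 of Theorem 4, for any number of agents. In realizable tasks, the obstruction comes from having to choose among several optimal joint actions consistently across states.

## 5 Related Work

**Optimality of value factorization.** WQMIX, QPLEX and POW each propose a particular loss or architecture. Ye et al. (2022) show that gradient descent on the temporal-difference loss can fail even with a complete factorization class. Tao et al. (2026) analyze suboptimal stable points of existing methods and propose a multi-round remedy. To our knowledge, no earlier result determines the optimal guarantee over all objectives.

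**Semidefinite relaxations.** Raghavendra (2008) shows that, under the Unique Games Conjecture, the basic relaxation gives the optimal polynomial-time approximation for constraint satisfaction. Theorem 3 finds the same threshold for a different resource, namely stationary points of per-state losses, and it is unconditional. The link between the relaxation and bounded width is due to Barto and Kozik (2016) and Thapper and Živný (2018).

**Low-rank training and rounding.** Loss (2) is a penalized factorization in the style of Burer and Monteiro (2003) and Bhojanapalli et al. (2018). Yau et al. (2024) use such a penalty to realize the basic relaxation in graph neural networks, followed by randomized rounding. Lemma 3 adapts the averaging argument of Mei et al. (2017). Lemmas 4 and 5 follow the repair and folding scheme of Raghavendra and Steurer (2009). Loss (3) combines fusion moves (Lempitsky et al., 2010) with the extension of Lovász (1983). The added step in Theorem 2 is to place the rounding inside one smooth objective without creating bad stable points.

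**Lifting constructions.** The hinted parity task resembles the construction of Cai et al. (1992). Fukumizu and Amari (2000) obtain critical points of larger networks by duplicating units. Our argument identifies semidefinite consistency as a condition under which copying preserves second-order stability for every loss.

## 6 Conclusions and Limitations

The guarantee available to value factorization is the integrality gap curve of the basic semidefinite relaxation. Changing the weights, mixers or widths within (1) cannot exceed this curve, and a suitable objective approaches it.

The results concern the worst stable point. They do not say that random initialization reaches that point. They assume exact action values, and they cover multi-step optimality only in the realizable case. Losses that couple different states, or that use raw observation features as auxiliary targets, lie outside (1).

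The objective of Theorem 2 shows that the limit is attained, but it is not a practical algorithm. It is tabular, it stores a weight for each joint action, and its width is doubly exponential in a polynomial of $1/\varepsilon$. Finding compact objectives with the same guarantee remains open.

## Appendix A: Relationship to Related Works

**This paper vs. POW.** Huang et al. argue in two steps: recognition retains the optimal joint actions, and weighted training then recovers an optimal policy. We grant the first step in its strongest form. Theorem 4 determines when any objective can complete the second.

**This paper vs. earlier stable-point results.** The obstructions of Ye et al. and Tao et al. already arise under full observability. In that setting they can be removed by changing the loss: each agent can regress onto its coordinate of one fixed maximizer of $Q_s$. The obstruction in Theorem 1 comes from partial observability and survives every change of loss within (1).

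## Appendix B: Proof of Theorems

Except in B.11, constants in $O(\cdot)$ depend only on $n$ and $q$, and $\rho$ is sufficiently small in terms of $n$ and $q$. We abbreviate $o_i(s)$ to $o_i$.

For a consistent $\nu$, the $i$th marginal of $\nu_s$ is the diagonal of $V_{o_i}V_{o_i}^\top$. It depends only on $o_i$, and we call it $\mu_{o_i}$.

### B.1 Lemma 1 (Gaussian simulation)

*Let $\nu$ be consistent. For every parameter direction $h$ of $G^\nu$, there is a random parameter direction $H$ of $G$ such that*
$$\mathbb E[H_sH_s^\top]=\mathbb E_{\mathbf b\sim\nu_s}[h_{s,\mathbf b}h_{s,\mathbf b}^\top]\quad\text{for every }s.$$

*Proof.* Let $h$ have observation components $\xi_{o,b}$ and state components $\zeta_{s,\mathbf b}$. Set $\xi_{o,b}=0$ if $(o,b)$ does not occur. Let $\Xi_s$ be the block diagonal matrix whose $i$th block has columns $(\xi_{o_i,b})_{b\in A}$.

Orthogonal projection in $L^2(\nu_s)$ gives a matrix $C_s$ and a residual $r_s$ with
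$$\zeta_{s,\mathbf b}=C_s\chi_{\mathbf b}+r_s(\mathbf b),\qquad \mathbb E_{\mathbf b}[r_s(\mathbf b)\chi_{\mathbf b}^\top]=0 .$$
Thus $h_{s,\mathbf b}=(\Xi_s\chi_{\mathbf b},\ C_s\chi_{\mathbf b}+r_s(\mathbf b))$.

Let the matrices $V_o$ witness consistency, and let $X$ be one standard Gaussian vector. Let $Z_s$ be centered Gaussian, independent of $X$, with covariance $\mathbb E_{\mathbf b}[r_sr_s^\top]$. Define
$$H_s=(\Xi_sV_sX,\ C_sV_sX+Z_s).$$
The $i$th observation block is $\sum_b(V_{o_i}X)_b\,\xi_{o_i,b}$. It depends on $s$ only through $o_i$, so $H$ is a parameter direction of $G$.

Since $V_sV_s^\top=M(\nu_s)$, the pairs $(V_sX,Z_s)$ and $(\chi_{\mathbf b},r_s(\mathbf b))$ have the same second moments. The vectors $H_s$ and $h_{s,\mathbf b}$ are their images under the same linear map. ∎

### B.2 Lemma 2 (Stability is preserved)

*Given a point $z$ for $G$, define $\hat z$ for $G^\nu$ by $\hat u_{(o,b)}=u_o$ and $\hat\theta_{(s,\mathbf b)}=\theta_s$. If $z$ is $\delta$-stable, then so is $\hat z$. If the Hessian at $z$ is positive definite, then so is the Hessian at $\hat z$.*

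*Proof.* State $(s,\mathbf b)$ at $\hat z$ has the same loss, gradient and Hessian as state $s$ at $z$.

Fix $h$ and put $\bar h_s=\mathbb E_{\mathbf b}h_{s,\mathbf b}$. Its $i$th observation block is $\sum_b\mu_{o_i}(b)\xi_{o_i,b}$, so $\bar h$ is a direction for $G$. We have
$$\nabla L_{G^\nu}(\hat z)[h]=\nabla L_G(z)[\bar h],$$
and $\|\bar h\|\le\|h\|$ by Jensen's inequality.

With $H$ from Lemma 1, equality of second moments gives
$$\nabla^2L_{G^\nu}(\hat z)[h,h]=\mathbb E\,\nabla^2L_G(z)[H,H],\qquad \|h\|^2=\mathbb E\|H\|^2 .$$
Hence every lower bound on the Hessian at $z$, in the norm $\|\cdot\|$, also holds at $\hat z$. ∎

### B.3 Theorem 1 (A trap common to all methods)

Playing the hints earns $\operatorname{val}(\nu)$.

For $t>0$, the function $L_G(z)+\frac t2\|z\|^2$ has a minimizer $z_t$. Put $B=L_G(0)-\inf L_G$. Comparison with $z=0$ gives $t\|z_t\|^2\le2B$. The optimality conditions then give
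$$|\nabla L_G(z_t)[h]|\le\sqrt{2tB}\,\|h\|,\qquad \nabla^2L_G(z_t)[h,h]\ge-t\|h\|^2 .$$
So $z_t$ is $\delta$-stable for small $t$, and by Lemma 2 so is $\hat z_t$. The greedy policy of $\hat z_t$ ignores the hints, and therefore earns at most $\operatorname{opt}(G)$.

For the remaining claims, apply Lemma 2 to the assumed minimizer. ∎

### B.4 Lemma 3 (Recognition)

*Every $\rho$-stable point of $L^0=\mathbb E_s\ell^0$ satisfies $L^0\le1-\operatorname{opt}(G)+O(\rho)$.*

*Proof.* Write $z=(V,\Theta)$ and $Y=(V_sV_s^\top,w_s)_s$. Then $L^0=f(Y)$ for a convex quadratic $f$ with
$$\nabla^2f[Y',Y']\le O(\rho^{-3})\,\mathbb E_s|Y_s'|^2 .$$

We first bound $\|z\|$. Since $Y$ is homogeneous of degree two in $z$,
$$\nabla L^0[z]=2\nabla f(Y)[Y]\ge4\rho^{-3}\,\mathbb E_s\big[\|R_s\|_F^2+m_s^2-m_s\big].$$
Also $|z_s|^2=(n+1)m_s+\operatorname{tr}R_s$ and $m_s\le|z_s|^2$. Thus, for some $C=C(n,q)$,
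$$\rho\|z\|\ge\nabla L^0[z]\ge4\rho^{-3}\big(\|z\|^4/C-\|z\|^2\big).$$
It follows that $\|z\|=O(1)$ and $\nabla f(Y)[Y]\le O(\rho)$.

Let $\pi^*$ be optimal, and let $\mathbf a_s$ be its joint action in state $s$. Put $Y_s^*=(\chi_{\mathbf a_s}\chi_{\mathbf a_s}^\top,\mathbf 1_{\mathbf a_s})$, so that $f(Y^*)=1-\operatorname{opt}(G)$.

For $k\le D$, let $h^k$ place the basis vector $e_k$ in row $\pi^*(o)$ of each $V_o$ and in each $\Theta_s(\mathbf a_s)$, with zeros elsewhere. Then $\|h^k\|^2=n+1$ and
$$Y(z+th^k)=Y+tY^k+t^2Y^*,$$
where
$$Y^k_s=\big(V_se_k\chi_{\mathbf a_s}^\top+\chi_{\mathbf a_s}e_k^\top V_s^\top,\ \ 2\Theta_s(\mathbf a_s)_k\mathbf 1_{\mathbf a_s}\big).$$
In particular, $\sum_k|Y_s^k|^2=O(|z_s|^2)$. Stability gives
$$2\nabla f(Y)[Y^*]+\nabla^2f[Y^k,Y^k]\ge-\rho(n+1).$$
Averaging over $k$ yields $\nabla f(Y)[Y^*]\ge-O(\rho+\rho^{-3}/D)=-O(\rho)$. By convexity,
$$f(Y)\le f(Y^*)+\nabla f(Y)[Y]-\nabla f(Y)[Y^*]\le f(Y^*)+O(\rho).\qquad∎$$

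### B.5 Lemma 4 (Repair)

*Suppose distributions $\nu_s$ and matrices $V_o$ satisfy $\|V_sV_s^\top-M(\nu_s)\|_F=O(\rho)$ for all $s$. Then $\operatorname{sdp}(G)\ge\mathbb E_s\langle\nu_s,Q_s\rangle-O(\rho)$.*

*Proof.* For each $o$, choose one state containing it, and let $\mu_o$ be the corresponding marginal of $\nu_s$. Comparison with $V_oV_o^\top$ shows that the marginal at $o$ in every other state is $\mu_o+O(\rho)$.

Put $W_o=(I-\mu_o\mathbf 1^\top)V_o$, and define a block matrix by
$$\Sigma_{oo'}=\mu_o\mu_{o'}^\top+W_oW_{o'}^\top .$$
Then $\Sigma\succeq0$. Since $\mathbf 1^\top W_o=0$, we have $\Sigma_{oo'}\mathbf 1=\mu_o$.

If a matrix $P$ has row sums $\mu$ and column sums $\mu'$, both distributions, then
$$(I-\mu\mathbf 1^\top)P(I-\mathbf 1\mu'^\top)=P-\mu\mu'^\top .$$
Hence the principal submatrix $\Sigma_s$ belonging to state $s$ equals $M(\nu_s)+O(\rho)$.

The symmetric matrices $E_o=\operatorname{diag}\mu_o-\Sigma_{oo}$ satisfy $E_o=O(\rho)$ and $E_o\mathbf 1=0$. Let $\tilde\Sigma=\Sigma+\bigoplus_oE_o$. Then $\tilde\Sigma_s$ is the image under $M$ of the signed measure
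$$\prod_i\mu_{o_i}(a_i)+\sum_{i<j}(W_{o_i}W_{o_j}^\top)(a_i,a_j)\prod_{k\ne i,j}\mu_{o_k}(a_k).$$
Using a fixed right inverse of $M$ on its range, write $\tilde\Sigma_s=M(\nu_s+e_s)$ with $e_s=O(\rho)$. Taking traces shows that $e_s$ has total mass zero.

Let $t=C\rho$ for a large constant $C$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/q$. Then
$$\nu_s'=(1-t)(\nu_s+e_s)+t\,\mathrm{Unif}(A^n)$$
is a probability distribution. The matrix
$$\Sigma'=(1-t)\Sigma+\frac t{q^2}\mathbf 1\mathbf 1^\top+\bigoplus_o\Big((1-t)E_o+\frac tq\Pi\Big)$$
is positive semidefinite, because $E_o=\Pi E_o\Pi=O(\rho)$. It also satisfies $\Sigma'_s=M(\nu_s')$. Factoring $\Sigma'$ shows that $\nu'$ is consistent, and $\nu_s'=\nu_s+O(\rho)$. ∎

### B.6 Lemma 5 (A good candidate exists)

Call a vector in $[0,1]^A$ *pure* if it has at most one nonzero coordinate. All $\pi_o^k$ are pure. So are all $y_o^k$, since $\omega(x)\omega(1-x)=0$. For a family $y$ of pure vectors, put
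$$\hat J(y)=\mathbb E_sQ_s(y_{o_1},\dots,y_{o_n}).$$
Payoffs are nonnegative, so the policy that is greedy for $y$ earns at least $\hat J(y)$.

*At every $\rho$-stable point of $L^0$, there are a $3\rho$-coarsening $G'$ and a candidate $\pi^k$ such that $\operatorname{sdp}(G')\ge\operatorname{opt}(G)-O(\rho)$ and $\hat J(\pi^k)\ge\operatorname{opt}(G')-3\rho$.*

*Proof.* Lemma 3 gives $L^0\le2$. By Markov's inequality, the states with $\|R_s\|_F^2+(m_s-1)^2>\rho^2$ have probability at most $2\rho$. Delete them.

Each of the $nqD$ entries of $V_s$ is within $r/(4T)$ of a grid boundary for at most one of the $T$ grids. So for some grid, the states with such an entry have probability at most $nqD/T\le\rho$. Fix this grid and delete those states too.

In each remaining state, $\|V_{o_i}\|_F^2\le1+\rho+\sqrt q\,\rho\le4$. Hence $V_{o_i}$ lies in the core of a retained cube. Form $G'$ by merging observations of the same agent that lie in the same cube.

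Assign each merged observation the center of its cube, and put $\nu_s=w_s/m_s$. Cubes have diameter $\rho$, so the hypothesis of Lemma 4 holds for $G'$. Moreover,
$$\mathbb E_{s\sim G'}\big[1-\langle\nu_s,Q_s\rangle\big]\le\frac{L^0}{(1-\rho)(1-3\rho)}\le1-\operatorname{opt}(G)+O(\rho).$$
Lemma 4 gives the first claim.

An optimal policy of $G'$ assigns actions to pairs $(i,B)$. Extend it arbitrarily to a candidate. This candidate has $\hat J\ge(1-3\rho)\operatorname{opt}(G')$. ∎

### B.7 Lemma 6 (Fusion)

*Fix all variables except $\varphi^k$. At every $\kappa^6$-stable point of $L^k=\mathbb E_s\ell^k$,*
$$\hat J(y^k)\ge\max\{\hat J(y^{k-1}),\hat J(\pi^k)\}-O(\kappa).$$

*Proof.* Drop the superscript on $\varphi$, and write
$$L^k=\Lambda(x)=-F(x)+\kappa\sum_op_ot_o,\qquad t_o=x_o(1-x_o).$$
Since $\alpha_s,\beta_s\in[0,1]$, the function $F$ is concave and $-\partial_o^2F\le p_o/\kappa^3$.

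Let $F_0$ be $F$ with $\operatorname{smin}$ replaced by $\min$. Then $|F-F_0|=O(\kappa^3)$, and
$$F_0(\mathbf 0)=\hat J(y^{k-1}),\qquad F_0(\mathbf 1)=\hat J(\pi^k).$$

*Step 1: $x$ is nearly binary.* Consider the directions $h_o=\sin\varphi_o\cos\varphi_o$ and $h_o'=(1-2x_o)h_o$ in $\varphi$. Both have norm $O(1)$. The chain rule gives
$$\nabla^2L^k[h,h]=4\nabla^2\Lambda[t,t]+\nabla L^k[h'].$$
Hence $\nabla^2\Lambda[t,t]\ge-O(\kappa^6)$, that is,
$$2\kappa\sum_op_ot_o^2\le-\nabla^2F[t,t]+O(\kappa^6).$$

Within one state, put $\Delta_i=x_{o_i}-\min_jx_{o_j}$. The quantity $-\nabla^2\operatorname{smin}[t,t]$ is $\kappa^{-3}$ times the variance of $t_{o_i}$ under probabilities that are at most $e^{-\Delta_i/\kappa^3}$. Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, this quantity is at most
$$\kappa^{-3}\sum_i\Delta_i^2e^{-\Delta_i/\kappa^3}\le n\kappa^3 .$$
The same bound holds for the term in $1-x$. Thus $\sum_op_ot_o^2=O(\kappa^2)$, and Cauchy–Schwarz gives
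$$\sum_op_ot_o=O(\kappa).\tag{4}$$

*Step 2: $x$ competes with both constant choices.* Put $\gamma_o=-\partial_o\Lambda/p_o$.

Take the direction equal to $\frac12\cot\varphi_o$ where $x_o\ge\kappa^6$, and zero elsewhere. It has norm $O(\kappa^{-3})$ and moves each such $x_o$ at rate $1-x_o$. The gradient condition gives
$$\sum_{o:\,x_o\ge\kappa^6}p_o\gamma_o(1-x_o)\le O(\kappa^3).$$

If $x_o<\kappa^6$, the Hessian condition in the single coordinate $\varphi_o$ gives
$$-\kappa^6p_o\le4t_o\,\partial_o^2\Lambda-2(1-2x_o)p_o\gamma_o\le4\kappa^3p_o-2(1-2x_o)p_o\gamma_o .$$
So $\gamma_o\le5\kappa^3$ for these observations.

Since $\partial_oF=p_o\big(\gamma_o+\kappa(1-2x_o)\big)$, we obtain $\nabla F(x)[\mathbf 1-x]\le O(\kappa)$. Concavity gives $F(\mathbf 1)\le F(x)+O(\kappa)$. The substitution $\varphi\mapsto\pi/2-\varphi$ exchanges $x$ and $1-x$, so also $F(\mathbf 0)\le F(x)+O(\kappa)$.

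*Step 3: rounding.* Round $x$ to a nearest binary vector $\hat x$. Since $|x_o-\hat x_o|\le2t_o$, equation (4) gives $F_0(\hat x)\ge F_0(x)-O(\kappa)$. It also shows that the states with some $x_{o_i}\in(\frac13,\frac23)$ have probability $O(\kappa)$.

In every other state, the value of $y^k$ is $\beta_s$ if all $\hat x_{o_i}=1$. It is $\alpha_s$ if all $\hat x_{o_i}=0$, and it is nonnegative otherwise. Hence $\hat J(y^k)\ge F_0(\hat x)-O(\kappa)$. Combining this with Step 2 proves the lemma. ∎

### B.8 Theorem 2 (A universal objective)

Call $(V,\Theta)$ block $0$ and $\varphi^k$ block $k$. The loss $\ell^k$ depends only on blocks $0,\dots,k$.

For $k\ge1$, the loss $\ell^k$ is periodic in the angles and depends on $V$ only through smooth, compactly supported functions. So its value and the norms of its gradient and Hessian are bounded by some $B\ge1$, uniformly in $k$ and $Q$. In particular, $\ell$ is smooth and bounded below.

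Put
$$\delta_0=\kappa^6\le\rho,\qquad \eta=\frac{\delta_0}{2KB},\qquad \delta=\frac{\delta_0\eta^K}{2}.$$
Let $z$ be $\delta$-stable for the full loss, and restrict to directions in block $k$. Earlier losses are constant in these directions. After division by $\eta^k$, later losses contribute at most $KB\eta$ to either stability tolerance. So $z$ is stable for $L^k$ in block $k$ with tolerance
$$\delta/\eta^k+KB\eta\le\delta_0 .$$

Thus Lemma 5 applies at stage $0$ and Lemma 6 applies at every later stage. They give
$$J(\pi_z)\ge\hat J(y^K)\ge\max_k\hat J(\pi^k)-O(K\kappa)\ge\operatorname{opt}(G')-O(\rho),$$
with $\operatorname{sdp}(G')\ge\operatorname{opt}(G)-O(\rho)$. Choose $\rho$ small enough that all errors are at most $\varepsilon$. The final claim follows because a coarsening of a $\Gamma$-task is a $\Gamma$-task. ∎

### B.9 Theorem 3 (Exact limit of value factorization)

Let $G$ be a $\Gamma$-task with $\operatorname{sdp}(G)\ge c$. An optimal consistent weighting $\nu$ exists by compactness. Then $G^\nu$ is a $\Gamma$-task with optimum at least $c$. By Theorem 1, no method guarantees more than $\operatorname{opt}(G)$ at level $c$. Hence $\operatorname{best}_\Gamma(c)\le\sigma_\Gamma(c)$.

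Theorem 2 gives $\operatorname{best}_\Gamma(c)\ge\sigma_\Gamma(c-\varepsilon)-\varepsilon$ for every $\varepsilon>0$.

Mixing two tasks on disjoint observation sets mixes both $\operatorname{opt}$ and $\operatorname{sdp}$ linearly. So $\sigma_\Gamma$ is a finite convex function on $(-\infty,c_\Gamma)$, and is therefore continuous there. Letting $\varepsilon\to0$ completes the proof. ∎

### B.10 Theorem 4 (Dichotomy for optimal policy recovery)

We use one published result.

**Fact** (Barto and Kozik, 2016; Thapper and Živný, 2018; stated in this form by Brakensiek et al., 2023, Section 1). *A finite constraint language has bounded width if and only if every instance whose basic semidefinite relaxation has value $1$ is satisfiable.*

Two observations match this to our definitions.

- The usual relaxation also requires the rows of every $V_o$ to sum to one common unit vector. In Definition 2, these sums are unit vectors with inner product $1$ within each state. They are therefore constant on each connected component of the task, and the components can be rotated to agree.
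- In an instance over the tagged language with relaxation value $1$, no variable occurs in two different positions, because its two marginals would have disjoint supports. Such an instance is thus a task with tables $\mathbf 1_R$, $R\in\mathcal R$.

So $\mathcal R$ has bounded width exactly when $\operatorname{sdp}(G)=1$ implies $\operatorname{opt}(G)=1$ for all tasks with these indicator tables.

*Part 2.* Take such a task with $\operatorname{sdp}(G)=1>\operatorname{opt}(G)$, and a consistent $\nu$ of value $1$. Then $G^\nu$ is a realizable $\mathcal R$-task. Apply Theorem 1 with $\Delta=1-\operatorname{opt}(G)$.

*Part 1.* Up to renaming, there are finitely many indicator tasks with at most $1/p_0$ states and uniform $p$. Choose $\Delta_0\in(0,1]$ so that each has relaxation value either $1$ or at most $1-\Delta_0$.

Consistency does not depend on $p$. In the second case, every consistent weighting loses at least $\Delta_0$ in some state. So every indicator task with $\min_sp(s)\ge p_0$ has relaxation value either $1$ or at most $1-p_0\Delta_0$.

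Use the method of Theorem 2 with $\varepsilon<p_0\Delta_0$, replacing each table $Q$ inside the loss by $\mathbf 1_{\arg\max Q}$. If the original task is realizable, its indicator version has optimum $1$.

The coarsening $G'$ deletes no state, because $\varepsilon<p_0$. Since $\operatorname{sdp}(G')\ge1-\varepsilon$, we have $\operatorname{sdp}(G')=1$. Bounded width then gives $\operatorname{opt}(G')=1$.

The greedy policy therefore selects from $A_s^*$ with probability at least $1-\varepsilon>1-p_0$. Hence it does so in every state. ∎

### B.11 Theorem 5 (Exponentially long traps)

Constants in this proof may depend on everything except $N$.

*The tasks.* Put $\nu_s^\varepsilon=(1-\varepsilon)\nu_s+\varepsilon\bigotimes_i\mu_{o_i}$. Replace each observation $o$ by $N$ copies. Divide them into groups $(o,b)$ of size $N\mu_o(b)+O(1)$, one for each $b$ with $\mu_o(b)>0$.

In $G_N$, draw $s\sim p$ and $\mathbf b\sim\nu_s^\varepsilon$. Give agent $i$ an independent uniform copy from group $(o_i,b_i)$, and use the table $Q_s$. Playing the group label earns at least $\operatorname{val}(\nu)-\varepsilon$.

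*The free energy.* The *profile* of an output assignment lists the empirical distributions $m_{o,b}$ of the outputs in each group. There are polynomially many profiles. Extend $\ell_Q$ multilinearly, and let $\operatorname{Ent}$ denote Shannon entropy. By Stirling's formula, the unnormalized mass of profile $m$ is $\exp(-N\mathcal F(m)+O(\log N))$, where
$$\mathcal F(m)=\beta\,\mathbb E_s\mathbb E_{\mathbf b\sim\nu_s^\varepsilon}\,\ell_{Q_s}(m_{o_1,b_1},\dots,m_{o_n,b_n})-\sum_{o,b}\mu_o(b)\operatorname{Ent}(m_{o,b}).$$

Write $m_{o,b}=\bar m_o+\xi_{o,b}$ with $\sum_b\mu_o(b)\xi_{o,b}=0$, and put $|\xi|^2=\sum_{o,b}\mu_o(b)|\xi_{o,b}|^2$.

Let $\mathcal M$ be the set of minimizers of $\mathcal F(\bar m,0)$, and let $\mathcal F_*$ be the minimum. The set $\mathcal M$ is compact. It lies in the relative interior of the product of simplices, because entropy has infinite inward slope at the boundary.

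*Curvature in the hint directions.* At any interior point $(\bar m,0)$, the first derivative in $\xi$ vanishes, since $\xi$ has mean zero over the hints. The second derivative is $I(\xi)+(1-\varepsilon)C(\xi)$, where
$$I(\xi)=\sum_{o,b}\mu_o(b)\sum_{u\in U}\frac{\xi_{o,b}(u)^2}{\bar m_o(u)}\ \ge\ |\xi|^2,$$
$$C(\xi)=\beta\,\mathbb E_s\mathbb E_{\mathbf b\sim\nu_s}\sum_{i\ne j}\ell_{Q_s}(\dots,\xi_{o_i,b_i},\dots,\xi_{o_j,b_j},\dots).$$
The omitted arguments are the corresponding $\bar m_{o_k}$. The product part of $\nu_s^\varepsilon$ contributes zero.

Apply Lemma 1 to $\xi$, with no state parameters. The resulting $H_o$ is a linear combination of the $\xi_{o,b}$, so it is tangent to the simplex. For $\bar m\in\mathcal M$,
$$I(\xi)+C(\xi)=\mathbb E\,\nabla^2_{\bar m}\mathcal F(\bar m,0)[H,H]\ge0 .$$
The second derivative in $\xi$ is therefore at least $\varepsilon I(\xi)\ge\varepsilon|\xi|^2$.

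By compactness and Taylor's theorem, there is an $r>0$ such that
$$\mathcal F(\bar m,\xi)\ge\mathcal F(\bar m,0)+\tfrac\varepsilon4|\xi|^2\quad\text{on}\quad\Omega=\{\operatorname{dist}(\bar m,\mathcal M)\le r,\ |\xi|\le r\}.\tag{5}$$

*The return.* For any heads, the return is a multilinear function of the profile with bounded coefficients. At $\xi=0$ it is the return of a randomized decentralized policy in $G$, which is at most $\operatorname{opt}(G)$. Shrink $r$ so that the return is at most $\operatorname{opt}(G)+\varepsilon$ on $\Omega$. Let $B_N$ be the set of assignments with profile in $\Omega$. This proves part 1.

*The bottleneck.* Let $\Omega'\subseteq\Omega$ be the part where $\operatorname{dist}(\bar m,\mathcal M)\ge r/2$ or $|\xi|\ge r/2$. By (5) and compactness, $\mathcal F\ge\mathcal F_*+3\lambda$ on $\Omega'$ for some $\lambda>0$. The set $\Omega$ contains attainable profiles with $\mathcal F=\mathcal F_*+o(1)$. Hence, for large $N$,
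$$P_N(\Omega')/P_N(\Omega)\le e^{-2\lambda N}.$$

One step moves the profile by $O(1/N)$, so the chain must visit $\Omega'$ before it leaves $\Omega$. Its initial law is pointwise at most $P_N/P_N(\Omega)$. By stationarity, the same bound holds at every later time. A union bound over $\lfloor e^{\lambda N}\rfloor$ steps proves part 2. ∎
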